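\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\ASWin}{\mathsf{ASWin}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\up}{{\uparrow}}

\title{Risk-Averse Equilibria in Multiplayer Stochastic Games with Incomplete Preferences: Existence Conditions and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

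\begin{document}
\maketitle

\begin{abstract}
We study finite stochastic games in which players have incomplete preferences over temporal goals and judge a strategy profile by its least preferred possible outcomes. Kulkarni, Fu, and Topcu proposed a method to synthesize Nash equilibria of such games for two players with opposite preferences. We show that these equilibria need not exist, and we give conditions under which they do. For any number of players with unrelated preferences, an equilibrium exists if each player either has a two-level preference, or has an interval order and never moves simultaneously with another player. It is computable in time polynomial in the product game, and the game need not terminate. Neither class of orders can be enlarged. In turn-based games, the same algorithm handles \emph{all} preorders when outcome sets are compared by their upward closures. For arbitrary preorders under the original comparison, deciding whether a stopping game has an equilibrium is PSPACE-complete, already for two players with opposite preferences. As a corollary, the existence theorem of Brice, Henzinger, and Thejaswini for extreme risk-sensitive equilibria in turn-based games extends to negative payoffs, although its stationarity conclusion does not.
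\end{abstract}

\section{Introduction}

Autonomous agents that share a stochastic environment must often act on preferences that leave some outcomes unranked. When failures are costly, it is natural for each agent to look at the worst outcomes that a joint plan can produce. A designer then needs to know whether there is a plan that no agent wishes to abandon, and how to compute one.

We study this question in the model of \citet{kft25}: concurrent stochastic games on graphs, with preferences over goals in linear temporal logic on finite traces (LTL$_f$). Their main theorem concerns two players with opposite preferences. It states that any pair of \emph{non-dominated almost-sure winning} (ND-ASWin) strategies is a risk-averse Nash equilibrium. They also assert that such strategies always exist and can be computed from a scalar rank. An ND-ASWin strategy is by definition an undominated reply to every strategy of the opponent, so the implication holds. The existence assertion, however, is false (Theorem~\ref{thm:limits}), which leaves open when equilibria exist.

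The strongest related results that we know concern complete preferences. \citet[Theorem~12]{bht25} construct stationary equilibria in turn-based stochastic games with nonnegative terminal payoffs, where each player maximizes either its least or its greatest possible payoff. They conjecture that negative payoffs can be allowed. For concurrent stopping games, they show that the existence of such an equilibrium within given payoff bounds is NP-complete \citep{bht26}. Decision problems for almost-sure win/lose goals are studied by \citet{gutierrez} and \citet{graf}. Incomplete preferences have been treated in normal-form games \citep{bade,hamel} and in deterministic two-player games on graphs \citep{kft24}.

Three difficulties arise beyond these settings. First, dominance between sets of partially ordered outcomes can be cyclic, so a scalar metric need not capture it. Second, a player who withdraws an action to avoid a bad outcome may want it back after the others have withdrawn theirs. Third, if some players prefer an infinite play to certain terminal outcomes, they can profit by silently delaying termination.

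\textbf{Contributions.} Our results are as follows. The two classes of orders are given in Definition~\ref{def:orders}.
\begin{enumerate}
\item \textbf{Synthesis for arbitrary preorders.} In every turn-based game, we compute in polynomial time a profile from which no player can deviate to strictly improve its almost-sure guarantee. Players with at most two indifference classes may also move concurrently (Theorem~\ref{thm:guarantee}).
\item \textbf{Nash equilibrium.} An equilibrium in the sense of \citet{kft25} exists, and is computable in polynomial time, if each player either has a two-level preference, or has an interval order and moves alone (Theorem~\ref{thm:nash}). The number of players is arbitrary, their preferences need not be opposite, and plays need not terminate. The construction also proves the existence part of the conjecture above. We refute its stationary version with one optimist and one pessimist (Corollary~\ref{cor:xrse}).
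\item \textbf{Sharpness.} For two players with opposite preferences, the two-level preorders are exactly those that ensure an equilibrium in all concurrent stopping games. For any two preorders that are not interval orders, some turn-based game with these preferences has no equilibrium (Theorem~\ref{thm:limits}).
\item \textbf{Complexity.} For arbitrary preorders, equilibrium existence in stopping games is PSPACE-complete (Theorem~\ref{thm:pspace}).
\end{enumerate}

\section{Preliminaries}

\textbf{Notations.} For a preorder $\succeq$ on a finite set, $\succ$ is its strict part and $[x]$ is the indifference class of $x$. We write
\[
\Min(X)=\{x\in X \mid \text{no } z\in X \text{ has } x\succ z\},\qquad
\up X=\{y\mid y\succeq x \text{ for some } x\in X\}.
\]
A subscript $i$ refers to the preorder of player $i$, and $-i$ refers to all other players.

\subsection{Game Model}

\begin{definition}
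A \emph{game} $H$ has players $1,\dots,n$, a finite set $V$ of states, an initial state $v_0$, and a set $F\subseteq V$ of terminal states. At $v\in V\setminus F$, each player $i$ chooses from a finite nonempty set $A_i(v)$. The joint action $a$ determines a distribution $\Delta(v,a)$ on $V$, whose support is $\Post(v,a)$. The set of \emph{outcomes} is $O=F\cup\{\bot\}$, where $\bot$ stands for all infinite plays. Each player $i$ has a preorder $\succeq_i$ on $O$.
\end{definition}

Complexity bounds refer to the size of $H$, with $\Delta$ given as an explicit table. A \emph{history} is a finite path from $v_0$, listing states and joint actions. A \emph{strategy} maps each history ending outside $F$ to a distribution over the player's actions. It is \emph{memoryless}, or stationary, if it depends only on the last state. Players randomize independently. For a profile $\pi$, let $\Omega(\pi)$ be the set of outcomes that have positive probability.

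The game is \emph{stopping} if $\bot\notin\Omega(\pi)$ for all $\pi$. The position of $\bot$ is then irrelevant, and when it is unspecified we take $\bot$ to be incomparable to every other outcome. Player $i$ \emph{moves alone} if, at every state where it has more than one action, every other player has just one. The game is \emph{turn-based} if all players move alone. A \emph{lottery} on a set is the uniform distribution on it.

\subsection{Preference Modeling}

A preference over LTL$_f$ formulas \citep{dv} is represented by a deterministic automaton with a preorder on its states \citep{rahmani}. In the product of an arena with this automaton, two finite plays are compared by their last states \citep[Proposition~1]{kft25}. We work directly with this product game. Conversely, a preorder on terminal states is a preference over the goals $\Diamond p_x$, where the proposition $p_x$ holds only at the terminal state $x$.

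Our conventions differ from those of \citet{kft25} in two ways. First, they end a play by leaving a strategy undefined, whereas we make termination part of the rules. A deadline is recorded in the state, and a right to stop is an action leading to a terminal copy of the current state. (If two players can each end the game at $v_0$, then both doing so is trivially an equilibrium.) Second, our histories record actions, as in \citet{bht26}. This affects neither our memoryless equilibria nor our counterexamples.

\begin{definition}\label{def:orders}
A preorder is an \emph{interval order} \citep{fishburn} if $x'\succ x$ and $y'\succ y$ imply $x'\succ y$ or $y'\succ x$. It is \emph{two-level} if they imply both $x'\succ y$ and $y'\succ x$.
\end{definition}

Interval orders include all complete preorders. They also include all preferences in which each outcome has an interval of possible values and overlapping intervals are incomparable. A two-level preorder has good outcomes, bad outcomes, and outcomes incomparable to both, with every good outcome above every bad one.

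If $x,x',y,y'$ violate the interval condition, then by transitivity each of $x,x'$ is incomparable to each of $y,y'$.

\section{Problem Formulation}

We use the equilibrium of \citet[Definition~10]{kft25}, with sets of outcomes compared as in their Definition~6.

\begin{definition}[Nash Equilibrium]
For nonempty $X,Y\subseteq O$, the set $Y$ \emph{dominates} $X$ for player $i$, written $Y\gg_i X$, if
\begin{enumerate}
\item[(D1)] no $x\in\Min_i(X)$ and $y\in\Min_i(Y)$ satisfy $x\succ_i y$, and
\item[(D2)] some $x\in\Min_i(X)$ and $y\in\Min_i(Y)$ satisfy $y\succ_i x$.
\end{enumerate}
A profile $\pi$ is a \emph{Nash equilibrium} if no player $i$ has a strategy $\tau$ with $\Omega(\tau,\pi_{-i})\gg_i\Omega(\pi)$.
\end{definition}

Our construction passes through a second comparison, the order of \citet{smyth}. The \emph{guarantee} of player $i$ under $\pi$ is $\up_i\Omega(\pi)$, the smallest upward closed set that contains the outcome almost surely. A smaller set is a stronger guarantee.

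\begin{definition}[Guarantee Equilibrium]
A profile $\pi$ is a \emph{guarantee equilibrium} if no player $i$ has a strategy $\tau$ with $\up_i\Omega(\tau,\pi_{-i})\subsetneq\up_i\Omega(\pi)$.
\end{definition}

For complete preorders, both definitions say that no player can improve its worst possible outcome.

\begin{problem}
Determine which preferences ensure an equilibrium, and synthesize one under those conditions. For other preferences, decide whether a given game has a Nash equilibrium.
\end{problem}

\section{Main Results}

\subsection{Scores: When a Scalar Metric Suffices}

We first determine when dominance can be controlled by one number per outcome. Let $\Up(x)=\{y\mid y\succ x\}$ and $\score(x)=|\Up(x)|$. Lower scores are better.

\begin{proposition}\label{prop:score}
Let $\succeq$ be a preorder on $O$.
\begin{enumerate}
\item If it is an interval order, then $Y\gg X$ implies $\max_Y\score<\max_X\score$.
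\item If it is two-level, then $\score$ takes at most two values.
\item If it is not an interval order, then no function $f:O\to\mathbb R$ has the property in (1).
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The interval condition says that any two sets $\Up(x)$ are comparable by inclusion. By (D2), there are $y\in\Min(Y)$ and $x\in X$ with $y\succ x$. For every $z\in Y$ we have $y\in\Up(x)\setminus\Up(z)$, and hence $\Up(z)\subsetneq\Up(x)$.

(2) All nonempty sets $\Up(x)$ are equal.

(3) Let $x,x',y,y'$ violate the interval condition. Then $\{x',y\}\gg\{x\}$ and $\{y',x\}\gg\{y\}$, which would give both $f(y)<f(x)$ and $f(x)<f(y)$.
\end{proof}

\subsection{Synthesis of Guarantee Equilibria}

In this subsection we prove the following result.

\begin{theorem}\label{thm:guarantee}
Suppose that every player moves alone or has at most two indifference classes. Then a guarantee equilibrium exists, and a description of it is computable in polynomial time. If the game is stopping, the equilibrium can be chosen memoryless.
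\end{theorem}

Like \citet{bht25}, we start from all actions and delete them in stages. To allow incomparable outcomes, each player maintains an upward closed set. To allow any ranking of $\bot$, at most one player is made responsible for termination, and the others use strategies that preserve every remaining way of prolonging the play.

A \emph{menu} $C$ consists of nonempty sets $C_j(v)\subseteq A_j(v)$ for all players $j$ and nonterminal states $v$. Put $C_{-i}(v)=\prod_{j\ne i}C_j(v)$.

\begin{definition}
A \emph{region} of player $i$ for the menu $C$ is a pair $(Z,D)$. Here $Z\subseteq V$, and for each $v\in Z\setminus F$ the set $D(v)\subseteq A_i(v)$ is nonempty and satisfies
\begin{equation}\label{eq:closed}
\Post(v,a,b)\subseteq Z\quad\text{for all } a\in D(v),\ b\in C_{-i}(v).
\end{equation}
A \emph{trap} of the region is a nonempty $K\subseteq Z\setminus F$ such that each $v\in K$ has some $b_v\in C_{-i}(v)$ with $\Post(v,a,b_v)\subseteq K$ for all $a\in D(v)$. A region without a trap is \emph{live}. Regions are ordered by inclusion of states and of action sets.
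\end{definition}

The next lemma recasts the almost-sure reachability algorithm of \citet{dahk} in the form we need.

\begin{lemma}\label{lma:regions}
Fix a menu $C$ and a player $i$.
\begin{enumerate}
\item If $(Z,D)\subseteq(Z',D')$ are regions and a trap $K$ of $(Z',D')$ meets $Z$, then $K\cap Z$ is a trap of $(Z,D)$.
\item Suppose that play starts in a live region $(Z,D)$, player $i$ plays uniformly on $D$, and the others use only actions in $C$. Then play reaches $F$ almost surely.
\item Let $R\subseteq V$ and $U\subseteq O$. Among the regions with $Z\subseteq R$, $Z\cap F\subseteq U$ and $D\subseteq C_i$, there is a largest one, $\Safe_i(R,C,U)$, and a largest live one, $\ASWin_i(R,C,U)$. Both are computable in polynomial time and may be empty.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Use the same actions $b_v$ together with \eqref{eq:closed}.

(2) For any region, let $Z_0=Z\cap F$. Obtain $Z_{k+1}$ from $Z_k$ by adding each $v\in Z\setminus F$ such that, for every $b\in C_{-i}(v)$, some $a\in D(v)$ has $\Post(v,a,b)\cap Z_k\neq\emptyset$. By induction, no $Z_k$ meets a trap. The set $Z\setminus\bigcup_kZ_k$ is itself a trap if it is nonempty. Hence a live region has $Z=Z_{|V|}$. After any history, the probability of reaching $F$ within $|V|$ more steps is then at least a fixed positive constant.

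(3) Start with $Z=R\setminus(F\setminus U)$ and $D=C_i$. Repeatedly delete actions that violate \eqref{eq:closed} and nonterminal states that have no action left. This yields a region. For $\ASWin$, also delete the trap computed in (2), if there is one, and repeat. Every region of the required kind stays inside the current pair. For the deletion of a trap, this follows from (1).
\end{proof}

Algorithm~\ref{alg:main} maintains a set $R$ of states, a menu $C$, a set $U_i$ of outcomes for each player, and a variable $g$ naming the player responsible for termination. For their current values, define
\[
\Win_i(U)=\begin{cases}
\ASWin_i(R,C,U)&\text{if }\bot\notin U\text{ and } g\in\{\none,i\},\\
\Safe_i(R,C,U)&\text{otherwise.}
\end{cases}
\]

\begin{algorithm}[ht]
\caption{Guarantee equilibrium.}\label{alg:main}
\begin{algorithmic}[1]
\STATE $R\gets V$; $g\gets\none$; $C_i\gets A_i$ and $U_i\gets O$ for all $i$.
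\WHILE{there are $i$ and $x\in\Min_i(U_i)$ such that $(Z,D)=\Win_i(U_i\setminus[x]_i)$ has $v_0\in Z$}
\STATE Select one such pair $i,x$.
\STATE $U_i\gets U_i\setminus[x]_i$; $R\gets Z$; $C_i(v)\gets D(v)$ for all $v\in Z\setminus F$.
\IF{$\bot\notin U_i$ and $g=\none$}
\STATE $g\gets i$.
\ENDIF
\ENDWHILE
\RETURN $C$ and $g$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lma:invariants}
The loop has at most $n|O|$ iterations, and the following hold throughout.
\begin{enumerate}
\item[(I1)] $v_0\in R$, and no joint action in $C$ can lead out of $R$. Each $U_j$ is upward closed for $\succeq_j$ and contains $R\cap F$.
\item[(I2)] If $g=\none$, then $\bot\in U_j$ for all $j$. Otherwise $\bot\notin U_g$, and $(R,C_g)$ is a live region of $g$ for $C$.
\item[(I3)] The sets $R$, $C_j(v)$ and $U_j$ only shrink. An iteration changes the menu only at states that remain in $R$.
\end{enumerate}
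\end{lemma}
\begin{proof}
Each iteration removes a minimal indifference class from some $U_i$. This bounds the number of iterations and preserves upward closure. The rest of (I1), and (I3), follow from the definition of $\Win_i$. For (I2), an iteration that sets $g$ or selects $g$ uses $\ASWin$, so its result is live. A later iteration selecting $i\ne g$ leaves $C_g$ unchanged and shrinks $R$ and $C_{-g}$. A trap after that iteration would therefore have been a trap before it.
\end{proof}

From now on, $R,C,U_i,g$ denote the final values. They describe a profile $\pi$ as follows.
\begin{itemize}
\item Player $g$, if there is one, always plays uniformly on $C_g(v)$.
\item Each other player $j$ makes two private, independent draws at the start. It draws a time $t_j\ge0$, equal to $t$ with probability $2^{-t-1}$, and a uniformly random selector $\beta_j\in\prod_{v\notin F}C_j(v)$. It plays uniformly on $C_j(v)$ in the first $t_j$ rounds and plays $\beta_j(v)$ afterwards.
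\end{itemize}
Conditioning the draws on the player's own past actions turns the second rule into an equivalent strategy in our sense, as in Kuhn's theorem. Both rules also apply outside $R$.

We have
\begin{equation}\label{eq:secured}
\Omega(\pi)\subseteq U_i\quad\text{for every player } i.
\end{equation}
For terminal outcomes this is (I1). For $\bot$ it follows from (I2) and Lemma~\ref{lma:regions}(2).

To analyze a deviation $\tau$ of player $i$, call a history \emph{feasible} if it has positive probability under $(\tau,\pi_{-i})$. Let $Z^\tau$ be the set of last states of feasible histories. Let $D^\tau(v)$ be the union of the supports of $\tau(h)$ over feasible histories $h$ ending in $v$.

\begin{lemma}\label{lma:deviation}
The pair $(Z^\tau,D^\tau)$ is a region for $C$ that contains $v_0$, and $Z^\tau\cap F=\Omega(\tau,\pi_{-i})\cap F$. If $g\in\{\none,i\}$ and $\bot\notin\Omega(\tau,\pi_{-i})$, this region is live.
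\end{lemma}
\begin{proof}
With positive probability, all the times $t_j$ exceed any given bound. Hence a history is feasible exactly when, at every step, $i$ uses an action in the support of $\tau$ and the others use actions in $C$. This proves the first statement.

Suppose $g\in\{\none,i\}$, and let $K$ be a trap with actions $b_v$. Take a feasible history $h$, of $t$ rounds, that ends in $K$. With positive probability, $h$ occurs and every $j\neq i$ has drawn $t_j=t$ and a selector agreeing with the actions $b_v$ on $K$. Player $i$ almost surely uses only actions in $D^\tau$, because there are countably many histories. On this event the play therefore stays in $K$ forever, almost surely. Thus $\bot\in\Omega(\tau,\pi_{-i})$.
\end{proof}

The key step is that a player who moves alone cannot use a deleted action without losing its guarantee.

\begin{lemma}\label{lma:deleted}
If player $i$ moves alone and $\Omega(\tau,\pi_{-i})\subseteq U_i$, then $D^\tau(v)\subseteq C_i(v)$ for all $v\in Z^\tau\setminus F$.
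\end{lemma}
\begin{proof}
By contradiction. Let $k$ be the first iteration that deletes from $C_i(w)$ an action $a\in D^\tau(w)$, for some $w\in Z^\tau$. A superscript $k$ denotes values after iteration $k$. This iteration selects $i$, computes the region $(R^k,C_i^k)$, and has $w\in R^k$.

By the choice of $k$, we have $D^\tau\subseteq C_i^{k-1}$. Since also $C_{-i}\subseteq C_{-i}^{k-1}$, (I1) gives $Z^\tau\subseteq R^{k-1}$. Moreover,
\begin{equation}\label{eq:frozen}
C_{-i}(v)=C_{-i}^{k-1}(v)\quad\text{for } v=w \text{ and for all nonterminal } v\notin R^k.
\end{equation}
Outside $R^k$, this follows from (I3). At $w$, player $i$ has at least two actions, so each other player has just one.

Let $Z'=R^k\cup Z^\tau$, and for nonterminal $v\in Z'$ let
\[
D'(v)=\begin{cases}
C_i^k(w)\cup\{a\}&\text{if } v=w,\\
C_i^k(v)&\text{if } v\in R^k\setminus\{w\},\\
D^\tau(v)&\text{if } v\in Z^\tau\setminus R^k.
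\end{cases}
\]
By Lemma~\ref{lma:deviation} and \eqref{eq:frozen}, $(Z',D')$ is a region for $C^{k-1}$. It satisfies $Z'\subseteq R^{k-1}$, $Z'\cap F\subseteq U_i^k$ and $D'\subseteq C_i^{k-1}$, and it strictly contains $(R^k,C_i^k)$. If iteration $k$ used $\Safe$, this contradicts maximality.

If it used $\ASWin$, then $g=i$ and $\bot\notin U_i$, so $(Z^\tau,D^\tau)$ is live by Lemma~\ref{lma:deviation}. A trap of $(Z',D')$ cannot meet $R^k$, by Lemma~\ref{lma:regions}(1). It would thus lie in $Z^\tau\setminus R^k$ and, by \eqref{eq:frozen}, be a trap of $(Z^\tau,D^\tau)$ for $C$. Hence $(Z',D')$ is live, again contradicting maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Suppose $Y=\Omega(\tau,\pi_{-i})$ satisfies $\up_iY\subsetneq\up_i\Omega(\pi)$. By \eqref{eq:secured} and (I1), $\up_iY\subsetneq U_i$. Some $x\in\Min_i(U_i)$ therefore lies outside $\up_iY$, and so $Y\subseteq U:=U_i\setminus[x]_i$.

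We claim that $D^\tau\subseteq C_i$. If $i$ moves alone, this is Lemma~\ref{lma:deleted}. If $i$ has at most two indifference classes, then $U\ne\emptyset$ forces $U_i=O$. In that case $i$ was never selected, and $C_i=A_i$.

By (I1), $Z^\tau\subseteq R$. By Lemma~\ref{lma:deviation}, $(Z^\tau,D^\tau)$ is a region whose terminal states lie in $U$, and it is live if $\bot\notin U$ and $g\in\{\none,i\}$. It is therefore contained in $\Win_i(U)$. Since $v_0\in Z^\tau$, the loop would not have ended, a contradiction.

Finally, let every player $j$ play uniformly on $C_j$ forever. This changes neither the histories of positive probability under the profile nor those under any unilateral deviation. In a stopping game these histories determine the outcome set, so this memoryless profile is also a guarantee equilibrium.
\end{proof}

\textbf{Complexity.} Each test of the loop condition computes at most $n|O|$ regions. The algorithm thus makes $O(n^2|O|^2)$ polynomial-time calls to the procedure of Lemma~\ref{lma:regions}(3). It reads only the supports of the transition probabilities.

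\subsection{Qualitative Nash Equilibrium}

Running Algorithm~\ref{alg:main} on scores gives our main existence theorem.

\begin{theorem}\label{thm:nash}
Suppose that every player either has a two-level preorder, or has an interval order and moves alone. Then a Nash equilibrium exists, and a description of it is computable in polynomial time. If the game is stopping, the equilibrium can be chosen memoryless.
\end{theorem}
\begin{proof}
Replace each $\succeq_i$ by the complete preorder that prefers a lower $\score_i$. By Proposition~\ref{prop:score}(2), Theorem~\ref{thm:guarantee} applies. It yields a profile from which no player can lower its largest possible score. All the original preorders are interval orders, so by Proposition~\ref{prop:score}(1) no deviation produces a dominating set.
\end{proof}

We next turn to the conjecture of \citet{bht25}. In their setting each outcome gives each player a real payoff, and $\bot$ gives $0$. A \emph{pessimist} maximizes its least payoff over $\Omega(\pi)$, and an \emph{optimist} maximizes its greatest. An \emph{extreme risk-sensitive equilibrium} (XRSE) is a profile from which no player can increase this value.

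\begin{corollary}\label{cor:xrse}
For payoffs of arbitrary sign, every game in which all pessimists move alone has an XRSE, computable in polynomial time. This includes all turn-based games. However, some turn-based game with one optimist and one pessimist has no memoryless XRSE.
\end{corollary}
\begin{proof}
Order outcomes by payoff for the pessimists, and make the optimists indifferent among all outcomes. Add an indifferent dummy player with a single action everywhere. The profile $\pi$ built for Theorem~\ref{thm:guarantee} leaves no pessimist a profitable deviation. By \eqref{eq:secured}, no $U_i$ is empty, so indifferent players are never selected and keep all their actions.

It now suffices to show that $\Omega(\sigma)\subseteq\Omega(\pi)$ for every profile $\sigma$ that uses only actions in $C$. For terminal outcomes this holds because every history using only such actions has positive probability under $\pi$. Suppose $\bot\notin\Omega(\pi)$. If $g=\none$, Lemmas~\ref{lma:deviation} and~\ref{lma:regions}(2), applied to the dummy player, give $\bot\notin\Omega(\sigma)$. If $g\ne\none$, we need the inclusion, and claim it, only when $\sigma$ is a deviation of an optimist. Then $g$ still plays uniformly on $C_g$, and $\bot\notin\Omega(\sigma)$ by (I2) and Lemma~\ref{lma:regions}(2).

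For the last statement we add a random start to an example of \citet{sv}. The play begins with a lottery on $\{v_1,v_2\}$. At $v_i$, player $i$ either passes to the other state or quits. The payoffs are $(-1,2)$ if P1 quits and $(-2,1)$ if P2 quits. P1 is an optimist and P2 is a pessimist. Classify memoryless profiles by who quits with positive probability.
\begin{itemize}
\item Nobody: P2 improves from $0$ to $1$ by quitting.
\item Only P2: P1 improves from $-2$ to $-1$ by quitting.
\item Both: P2 improves from $1$ to $2$ by never quitting.
\item Only P1: P1 improves from $-1$ to $0$ by never quitting.\qedhere
\end{itemize}
\end{proof}

\subsection{Limits of Existence}

The first two parts of the next theorem show that neither class of orders in Theorem~\ref{thm:nash} can be enlarged.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] Let $\succeq$ be a preorder on a finite set $F$. Consider the two-player stopping games with terminal set $F$ in which P1 has $\succeq$ and P2 has its reverse. All of them have a Nash equilibrium if and only if $\succeq$ is two-level.
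\item[(b)] Let $(Q_1,\succeq_1)$ and $(Q_2,\succeq_2)$ be finite preorders that are not interval orders. There is an acyclic turn-based two-player game without a Nash equilibrium, in which $F\subseteq Q_1\times Q_2$ and player $i$ compares $i$-th coordinates.
\item[(c)] There is a one-player, one-round game without a Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The reverse of a two-level preorder is two-level, so sufficiency follows from Theorem~\ref{thm:nash}. Suppose $\succeq$ is not two-level. If there is a chain $x_3\succ x_2\succ x_1$, put $X_k=\{x_k\}$. Otherwise, take $x'\succ x$ and $y'\succ y$ with $x'\not\succ y$. As there is no such chain, $x,y$ are minimal and $x',y'$ are maximal in $F$. Put
\[
X_1=\{x,y\},\qquad X_2=\{x',y\},\qquad X_3=\{x',y'\}.
\]
In both cases, $X_l\gg_1X_k$ and $X_k\gg_2X_l$ for $k<l$. Also, for nonempty $J\subseteq\{1,2,3\}$, the set $X=\bigcup_{k\in J}X_k$ has $\Min_1(X)=X_{\min J}$ and $\Min_2(X)=X_{\max J}$. So P1 profits from raising $\min J$, and P2 profits from lowering $\max J$.

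Let P1 choose a row and P2 simultaneously choose a column below. The outcome is a lottery on the chosen entry.
\[
\begin{array}{c|cc}
&\mathtt h&\mathtt t\\\hline
\mathtt h&X_3&X_1\\
\mathtt t&X_2&X_3
\end{array}
\]
Consider an equilibrium. If P2 plays $\mathtt t$ with positive probability, P1 must play $\mathtt t$ surely, and then P2 profits from $\mathtt h$. If P2 plays $\mathtt h$ surely, P1 must play $\mathtt h$ surely, and then P2 profits from $\mathtt t$.

(b) Pair the elements of two violating quadruples to get terminal states $t_1,\dots,t_4$ whose only comparisons are
\[
t_3\succ_1t_1,\quad t_4\succ_1t_2,\qquad t_2\succ_2t_3,\quad t_1\succ_2t_4.
\]
A fair coin selects the player who moves. P1 chooses between $t_1$ and $t_2$, and P2 chooses between $t_3$ and $t_4$.

If P1 randomizes, its minimal outcomes are $\{t_1,t_2\}$. It can change them to $\{t_2,t_3\}$ if P2 uses $t_3$, and to $\{t_1,t_4\}$ otherwise. Both sets dominate $\{t_1,t_2\}$. Likewise, if P2 randomizes, it can change its minimal outcomes from $\{t_3,t_4\}$ to $\{t_2,t_4\}$ or $\{t_1,t_3\}$. Finally, each pure profile admits a profitable deviation by the player shown:
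\[
(t_1,t_3)\xrightarrow{\text{P1}}(t_2,t_3)\xrightarrow{\text{P2}}(t_2,t_4)\xrightarrow{\text{P1}}(t_1,t_4)\xrightarrow{\text{P2}}(t_1,t_3).
\]

(c) Take six outcomes $c_k,c_k'$ for $k\in\mathbb Z_3$, whose only comparisons are $c_k'\succ c_k$. Action $k$ gives a lottery on $Y_k=\{c_k',c_{k+1}\}$. A strategy with support $J$ yields $X=\bigcup_{j\in J}Y_j$. If $J=\{j\}$, let $k=j+1$. Otherwise, choose $k$ with $k-1,k\in J$. In both cases $c_k\in\Min(X)$ and $c'_{k+1}\notin\Min(X)$. Hence $Y_k\gg X$.
\end{proof}

Part (c) remains valid if the player may also stop at $v_0$ with an outcome worse than all others. Against a passive opponent it then has no undominated reply. So ND-ASWin strategies can fail to exist under the stopping convention of \citet{kft25} as well.

\subsection{Deciding Existence for Arbitrary Preferences}

Outside the conditions of Theorem~\ref{thm:nash}, existence depends on the game.

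\begin{theorem}\label{thm:pspace}
Deciding whether a given stopping game has a Nash equilibrium is PSPACE-complete. The upper bound allows concurrency, any number of players, and arbitrary preorders. The lower bound holds for acyclic turn-based games with two players and opposite preferences.
\end{theorem}

The upper bound passes obligations along histories, in the spirit of the anchoring of players by \citet{bht26}. Each obligation changes at most twice, which bounds the space as in generalized reachability games \citep{fh}. With incomplete preferences, a profitable deviation must avoid one set of outcomes and also keep a particular outcome possible.

\begin{proof}[Proof of the upper bound]
We enumerate the nonempty sets $X\subseteq F$ and decide for each whether some equilibrium has outcome set $X$. For $y\in F$, let
\[
B_{i,y}=\{z\in F\mid y\succ_iz,\text{ or } x\succ_iz\text{ for some }x\in\Min_i(X)\}.
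\]
Every element of a finite set lies weakly above a minimal one. Therefore, for $Y\subseteq F$, we have $Y\gg_iX$ if and only if some $y\in Y$ is strictly above an element of $X$ and satisfies $Y\cap B_{i,y}=\emptyset$.

A \emph{test} is a triple $(i,y,B)$ with $y\in F$ and $B\subseteq F$. Given a profile $\pi$ and a history $h$, consider the strategies of $i$ from $h$ against $\pi_{-i}$. The test is \emph{doomed} at $h$ if none of them avoids $B$ almost surely. It is \emph{blocked} if none of them both avoids $B$ almost surely and reaches $y$ with positive probability.

Add a dummy player $0$ with a single action. Then $\pi$ is an equilibrium with $\Omega(\pi)=X$ exactly when the following demands hold at the initial history:
\begin{itemize}
\item $(0,x,\{x\})$ is doomed for each $x\in X$;
\item $(0,z,\emptyset)$ is blocked for each $z\in F\setminus X$;
\item $(i,y,B_{i,y})$ is blocked whenever $y\succ_ix$ for some $x\in X$.
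\end{itemize}
There are $m\le(n+1)|F|$ such tests.

\emph{An auxiliary game.} Prover and Refuter play on pairs $(v,\lambda)$. Here $\lambda$ gives each test one of the labels $\mathsf b<\mathsf d<\mathsf f$, for blocked, doomed, and free. They start at $v_0$ with the labels demanded above.

At a nonterminal $v$, Prover chooses nonempty sets $S_j\subseteq A_j(v)$. For each \emph{edge} $e=(a,v')$, meaning a joint action $a$ and a state $v'\in\Post(v,a)$, Prover also chooses a labeling $\lambda_e\ge\lambda$. Let $E(a_i)$ be the set of edges on which $i$ plays $a_i$ and each $j\ne i$ plays in $S_j$. For every test of player $i$ and every $a_i\in A_i(v)$, we require:
\begin{itemize}
\item if the test has label $\mathsf d$, some edge in $E(a_i)$ labels it $\mathsf d$;
\item if it has label $\mathsf b$, some edge in $E(a_i)$ labels it $\mathsf d$, or all of them label it $\mathsf b$.
\end{itemize}
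Refuter then picks any edge $e=(a,v')$, and play moves to $(v',\lambda_e)$. Prover wins at a terminal $v$ if every test labeled $\mathsf d$ has $v\in B$, and every test labeled $\mathsf b$ has $v\in B$ or $v\ne y$. Prover wins an infinite play if no test keeps the label $\mathsf d$ forever. We claim that Prover wins if and only if some profile meets the demands.

A winning strategy for Prover assigns labels to all histories and sets $S_j$ to all nonterminal ones. Let $\pi$ play uniformly on these sets. Suppose a test has label $\mathsf d$ at $h$. For any strategy of $i$, we can keep following edges of positive probability on which the label stays $\mathsf d$. Since Prover wins, this path ends in $B$, so the test is doomed at $h$. Now let a test start with label $\mathsf b$, and let $\tau$ avoid $B$ almost surely. No history of positive probability under $(\tau,\pi_{-i})$ labels the test $\mathsf d$, so by induction all of them label it $\mathsf b$. By the terminal condition, none of them ends in $y$. The test is therefore blocked.

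Conversely, let $\pi$ meet the demands, and let Prover choose the supports of $\pi$ as the sets $S_j$. Fix a test. Give depth $0$ to histories ending in $B$. Give a nonterminal history depth at most $d+1$ if each $E(a_i)$ contains an edge to a history of depth at most $d$. A history of finite depth is doomed. From any other history, $i$ can stay among histories without finite depth, because it has finitely many actions. So the doomed histories are exactly those of finite depth.

After a label $\mathsf d$, Prover gives $\mathsf d$ to the extensions of smaller depth and $\mathsf f$ to the rest. After a label $\mathsf b$, Prover gives $\mathsf d$ to the doomed extensions, $\mathsf b$ to the other blocked ones, and $\mathsf f$ to the rest. This last choice is legal. Indeed, if $E(a_i)$ had no doomed extension and some unblocked one, then $i$ could play $a_i$, avoid $B$ from every extension, and reach $y$ from the unblocked one. All labels $\mathsf b$ and $\mathsf d$ are truthful, and the depth decreases while a label stays $\mathsf d$. Hence Prover wins.

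\emph{Space bound.} Let $W_\lambda$ be the set of states $v$ such that Prover wins from $(v,\lambda)$. For $W\subseteq V$, let $\Gamma_\lambda(W)$ consist of the terminal states won under $\lambda$ and the nonterminal states with a legal move of the following kind: each edge $e=(a,v')$ has $v'\in W$ if $\lambda_e=\lambda$, and $v'\in W_{\lambda_e}$ otherwise. Keeping $\lambda$ forever loses exactly when $\lambda$ uses $\mathsf d$. So $W_\lambda$ is the least fixed point of $\Gamma_\lambda$ in that case, and the greatest fixed point otherwise.

We compute it by iteration, enumerating moves and computing $W_{\lambda_e}$ recursively whenever $\lambda_e\neq\lambda$. A move has polynomial size. Labels only increase, so the recursion has depth at most $2m+1$. The space used is polynomial.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\Psi$ be a closed quantified Boolean formula in prenex conjunctive normal form, with variables $z_1,\dots,z_m$ in order. Let $I$ consist of all literals and an extra symbol $*$. The terminal states are $e^+$ and $e^-$ for $e\in I$, a state $o$, and the six outcomes of Theorem~\ref{thm:limits}(c). P1's only comparisons are $e^+\succ_1e^-$ and $c_k'\succ_1c_k$. P2 has the reverse preference. The moves are as follows.
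\begin{itemize}
\item At $v_0$, P1 chooses $\mathtt{out}$ or $\mathtt{in}$. The first gives a lottery on $X_0=\{e^-\mid e\in I\}$. The second gives a lottery on $\{*^+,u,q_1\}$.
\item At $u$, P1 plays the game of Theorem~\ref{thm:limits}(c).
\item At $q_j$, for $j\le m$, a literal $\ell\in\{z_j,\neg z_j\}$ is \emph{selected} and play moves to $s_\ell$. P2 selects if $z_j$ is existential, and P1 selects otherwise.
\item At $s_\ell$, P1 either concedes, which leads to $*^-$, or continues, which gives a lottery on $\{\ell^-,q_{j+1}\}$.
\item At $q_{m+1}$, P1 chooses a clause. P2 then either passes, which leads to $o$, or \emph{names} a literal $\ell$ of the clause, which gives a lottery on $\{\ell^+,*^-\}$.
\end{itemize}
No equilibrium uses $\mathtt{in}$ with positive probability. Otherwise P1 could change only its choice at $u$ and obtain a dominating set, because the six outcomes there are incomparable to all others. Under $\mathtt{out}$, P2 has no influence. Thus an equilibrium exists if and only if P2 has a strategy against which P1 cannot obtain a set $Y\gg_1X_0$. Moreover, $Y\gg_1X_0$ holds exactly when $e^+\in Y$ and $e^-\notin Y$ for some $e\in I$.

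Suppose $\Psi$ is true. Let P2 select literals so as to satisfy every clause, and name a selected literal at the end. If $*^+\in Y$, then $q_1$ is reached with positive probability. With positive probability P1 then concedes or P2 names a literal, so $*^-\in Y$. If $\ell^+\in Y$, then P1 continues at $s_\ell$ with positive probability, so $\ell^-\in Y$. Hence an equilibrium exists.

Suppose $\Psi$ is false, and fix a strategy of P2. Assume first that, after some history $h$ consistent with this strategy, P2 names with positive probability a literal $\ell$ not selected in $h$. Let P1 follow $h$ and always concede at $s_\ell$, a state that $h$ does not visit. Then $\ell^+\in Y$ and $\ell^-\notin Y$. Otherwise, P2 names only selected literals. Let P1 play $\mathtt{in}$, always continue, select literals so as to falsify a clause, and choose that clause. P2 then passes, so $*^+\in Y$ and $*^-\notin Y$. Hence no equilibrium exists.
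\end{proof}

\section{Example}

We illustrate Theorem~\ref{thm:nash} on a delivery game with four outcomes. Drone A has the comparisons $c\succ a$, $d\succ a$ and $d\succ b$, and drone B has the opposite ones. Both preferences are interval orders. Drone A either flies directly, which gives a lottery on $\{a,c\}$, or enters a corridor. In the corridor, B either interferes, which gives a lottery on $\{b,c\}$, or yields, which gives $d$.

The rank of \citet{kft25} is obtained by repeatedly removing maximal elements. For A, it assigns $1$ to both $a$ and $b$. For B, it assigns $1$ to both $c$ and $d$. Neither drone can ensure rank $0$, so flying directly and interfering both minimize the worst rank. This profile is not an equilibrium, because $\{b,c\}$ dominates $\{a,c\}$ for A.

The scores of $a,b,c,d$ are $2,1,0,0$ for A and $0,0,1,2$ for B. On these scores, Algorithm~\ref{alg:main} lets A exclude $a$ by deleting the direct flight, and lets B exclude $d$ by deleting the option to yield. No further iteration is possible. The result is the equilibrium in which A enters the corridor and B interferes.

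\section{Conclusion}

We showed that risk-averse Nash equilibria exist, and can be synthesized in polynomial time, for any number of players with interval orders in turn-based games and with two-level preferences in concurrent games. Neither class can be enlarged. Guarantee equilibria exist in turn-based games for all preorders. For arbitrary preorders, Nash equilibrium existence in stopping games is PSPACE-complete.

Three questions are not settled here. We do not characterize the preorders that ensure a Nash equilibrium in turn-based games with exactly opposite preferences. We do not know whether Theorem~\ref{thm:nash} needs memory in games that are not stopping, since the counterexample in Corollary~\ref{cor:xrse} uses an optimist. Finally, our PSPACE upper bound covers only stopping games.

\begin{thebibliography}{99}
\bibitem[Bade(2005)]{bade} S.~Bade. Nash equilibrium in games with incomplete preferences. \emph{Economic Theory} 26, 2005.
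\bibitem[Brice et~al.(2025)]{bht25} L.~Brice, T.~A. Henzinger, and K.~S. Thejaswini. Finding equilibria: simpler for pessimists, simplest for optimists. arXiv:2502.05316, 2025.
\bibitem[Brice et~al.(2026)]{bht26} L.~Brice, T.~A. Henzinger, and K.~S. Thejaswini. Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219, 2026.
\bibitem[de~Alfaro et~al.(2007)]{dahk} L.~de~Alfaro, T.~A. Henzinger, and O.~Kupferman. Concurrent reachability games. \emph{Theoretical Computer Science} 386, 2007.
\bibitem[De~Giacomo and Vardi(2013)]{dv} G.~De~Giacomo and M.~Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. \emph{IJCAI}, 2013.
\bibitem[Fijalkow and Horn(2010)]{fh} N.~Fijalkow and F.~Horn. The surprizing complexity of generalized reachability games. arXiv:1010.2420, 2010.
\bibitem[Fishburn(1970)]{fishburn} P.~C. Fishburn. Intransitive indifference with unequal indifference intervals. \emph{Journal of Mathematical Psychology} 7, 1970.
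\bibitem[Graf et~al.(2026)]{graf} M.~Graf, A.~Lin, and R.~Majumdar. Solving qualitative multi-objective stochastic games. arXiv:2602.12927, 2026.
\bibitem[Gutierrez et~al.(2021)]{gutierrez} J.~Gutierrez, L.~Hammond, A.~W. Lin, M.~Najib, and M.~Wooldridge. Rational verification for probabilistic systems. \emph{KR}, 2021.
\bibitem[Hamel and L\"ohne(2017)]{hamel} A.~H. Hamel and A.~L\"ohne. A set optimization approach to zero-sum matrix games with multi-dimensional payoffs. arXiv:1701.08514, 2017.
\bibitem[Kulkarni et~al.(2024)]{kft24} A.~N. Kulkarni, J.~Fu, and U.~Topcu. Nash equilibrium in games on graphs with incomplete preferences. arXiv:2408.02860, 2024.
\bibitem[Kulkarni et~al.(2025)]{kft25} A.~N. Kulkarni, J.~Fu, and U.~Topcu. Sequential decision making in stochastic games with incomplete preferences over temporal objectives. \emph{AAAI}, 2025. arXiv:2501.16291.
\bibitem[Rahmani et~al.(2024)]{rahmani} H.~Rahmani, A.~N. Kulkarni, and J.~Fu. Preference-based planning in stochastic environments: from partially-ordered temporal goals to most preferred policies. arXiv:2403.18212, 2024.
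\bibitem[Smyth(1978)]{smyth} M.~B. Smyth. Power domains. \emph{Journal of Computer and System Sciences} 16, 1978.
\bibitem[Solan and Vieille(2003)]{sv} E.~Solan and N.~Vieille. Deterministic multi-player Dynkin games. \emph{Journal of Mathematical Economics} 39, 2003.
\end{thebibliography}

\end{document}
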